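# OPTIMAL ROSTERS IN POLYNOMIAL TIME FOR RANDOM MULTILEVEL BOTTLENECK ASSIGNMENT WITH A FIXED HORIZON AND A RESTRICTED WEIGHT RANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharing the shifts of $m$ days evenly among $n$ drivers is the *Multilevel Bottleneck Assignment Problem* (MBA), which is NP-hard already for $m=3$. It is studied here on random instances: $m\ge3$ is fixed, each succession of shifts is allowed independently with a fixed positive probability, and the weights are independent and uniform in $\{1,\dots,W\}$. A randomized polynomial time algorithm is presented which finds an optimal solution with probability tending to one, provided that $W\to\infty$ and $W\le n^{\max\{2,m/2\}-\delta}$ for a fixed $\delta>0$. For $m\ge4$ the resulting workloads differ by at most one unit. For weights uniform in $[0,1]$, the largest workload found exceeds the average by at most $n^{-\max\{2,m/2\}+\delta}$. When $m=3$, no algorithm can improve the exponent 2 in this last bound.

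## TABLE OF CONTENTS

1. Introduction
2. The random multilevel assignment model
3. Partial solutions for MBA
4. An algorithm for MBA
5. The absorbing algorithm

References

## 1. INTRODUCTION

A company which has to spread a week of shifts evenly over its drivers has an obvious target, the average workload. The planner wants to know how closely this target can be met, and whether such a roster can be computed. The week is short, the drivers are many, and not every shift may follow every other.

Carraresi and Gallo (1980) formulated this question as MBA. When all successions are allowed, they proved that their stable solutions miss the optimum by at most the range of the weights. They gave no guarantee for incomplete graphs, and their errors on random five-day test problems were between 3 and 11 per cent. They also suggested that a polynomial algorithm should exist for a fixed number of days.

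In the worst case this is not so, unless P = NP. Dokka, Kouvela and Spieksma (2012) proved that three levels are already NP-hard, and gave an approximation scheme for complete graphs with a fixed number of levels. For arbitrary graphs, Dokka and Goerigk (2019) excluded every approximation ratio below $\lfloor m/3\rfloor+1$.

Here it is shown that the suggestion is correct for random instances of any fixed positive arc density, over a wide range of weights. For a five-day week the range may be almost $n^{5/2}$, and the algorithm still gives all drivers the same workload up to one unit. For three days it covers, apart from a factor $n^\delta$, all large ranges at which the rounded average can be attained.

Probabilistic results on number partitioning, such as those of Karmarkar, Karp, Lueker and Odlyzko (1986) and of Bovier and Kurkova (2007), concern a fixed number of large groups. The closest result for many small groups is due to Müyesser and Pokrovskiy (2022). They partition random subsets of a group $G$, of density at least $|G|^{-10^{-100}}$, into zero-sum triples. This corresponds to three levels, complete graphs, modular sums and a weight range barely larger than $n$.

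Several earlier ideas are used. Augmentations of bounded size, with a tolerance that grows as the solution nears completion, come from the work of Frieze and Sorkin (2015) on three-index assignment. Absorption is due to Rödl, Ruciński and Szemerédi (2006), and its organization along a sparse template to Montgomery (2019). Absorbers of high girth, and the exponent $m/2$, appear in Ferber and Kwan (2022).

In the models of Frieze and Sorkin and of Ferber and Kwan, the tuples are independent. In MBA all $n^m$ sums come from only $mn$ weights, and every exchange conserves total weight. The constructions below are designed to overcome these two obstacles.

Section 2 states the results. Section 3 constructs partial solutions which can be enlarged, and Section 4 gives the algorithm. The last section presents the subroutine which completes the roster when $m\ge4$.

## 2. THE RANDOM MULTILEVEL ASSIGNMENT MODEL

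There are $m$ levels (days), each with $n$ nodes (shifts). A *row* consists of one node from each level. A row is a *duty* if its consecutive nodes are joined by arcs, and its *load* is the sum of its weights $w_v$. A solution is a partition of the nodes into $n$ duties. Its value $z$ is the largest load. We denote the optimal value by $z^*$ and the total weight by $T$, so that $z^*\ge T/n$.

Fix $m\ge3$, $0<p\le1$ and $0<\delta<1$, and put
$$\kappa=\max\{2,m/2\},\qquad \gamma=\delta/(2m).$$
Each possible arc between consecutive levels is present with probability $p$. All arcs and weights are independent. Asymptotic notation refers to $n\to\infty$, and constants may depend on $m,p,\delta$. Note that $\kappa\le m-1$, and that $\kappa\le m-2$ when $m\ge4$.

**PROPOSITION 1.** *If the weights are uniform in $[0,1]$, then $z^*>T/n+n^{1-m}$ with probability $1-o(1)$. If they are uniform in $\{1,\dots,W\}$ and $W\ge(m+1)n^{m-1}$, then $z^*>\lceil T/n\rceil$ with probability $1-o(1)$.*

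Proof: Take real weights and a fixed partition into rows, with loads $L_1,\dots,L_n$. The vector $(L_i-L_n)_{i<n}$ has density at most 1. If all loads are at most $T/n+a$, the numbers $T/n+a-L_i$ are nonnegative and sum to $na$. This confines the vector to a simplex of volume
$$n\,(na)^{n-1}/(n-1)!\le ne^na^{n-1}.$$
There are $(n!)^{m-1}$ partitions. For $a=n^{1-m}$, the union bound gives $n^{O(1)}e^{-(m-2)n}$.

Integer weights arise by multiplying by $W$ and rounding up. The rounding increases the average load by at most $m$, which gives the second assertion. //

**THEOREM 1.** *For fixed $m\ge3$, $p$ and $\delta$, there is a randomized polynomial time algorithm with the following property. Let the weights be uniform in $\{1,\dots,W\}$, where $W\to\infty$ and $W\le n^{\kappa-\delta}$. Then, with probability $1-o(1)$, the algorithm returns a solution with*
$$z=z^*=\lceil T/n\rceil .$$
*If $m\ge4$, every load in this solution is $\lfloor T/n\rfloor$ or $\lceil T/n\rceil$.*

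**COROLLARY.** *In the same model with weights uniform in $[0,1]$, a solution with $z\le T/n+n^{-\kappa+\delta}$ can be found in polynomial time with probability $1-o(1)$.*

Proof: Multiply the weights by $W=\lfloor n^{\kappa-\delta/2}\rfloor$, round up, and apply Theorem 1 with $\delta/2$. In the original units the excess is at most $(m+1)/W$. //

For $m=3$ the exponents in Proposition 1 and in the Corollary agree. The rest of the paper proves Theorem 1, and its hypotheses are assumed from now on.

We first centre the weights. Put $\sigma=\lfloor Wn^{4\gamma-1}\rfloor$ if $m=3$, and $\sigma=0$ otherwise. By Chebyshev's inequality, $T'=T+\sigma$ satisfies
$$|T'-mnW/2|\le Wn^{2/3}+mn \tag{2.1}$$
with probability $1-o(1)$.

List the nodes level by level. Give the offset $c_v=\lceil T'/(mn)\rceil$ to the first $T'\bmod mn$ nodes, and $c_v=\lfloor T'/(mn)\rfloor$ to the others. The offsets sum to $T'$, and on every row they sum to $\lfloor T'/n\rfloor$ or $\lceil T'/n\rceil$. Define
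$$x_v=w_v-c_v,\qquad Q=\lfloor W/2-Wn^{-1/3}\rfloor-3,\qquad I=\{-Q,\dots,Q-1\}.$$
From now on "weight" refers to $x$. A duty of weight zero is a *zero duty*.

For the probabilistic estimates, regard $T'$ as a fixed integer satisfying (2.1), unrelated to the actual total. The $x_v$ are then independent, and each is uniform on $W$ consecutive integers containing $I$. Also $Q\sim W/2$ and $|x_v|\le1.01Q$.

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in $T'$. There are polynomially many values of $T'$, and we may imagine the random choices of the algorithm drawn for each of them. Such an event therefore holds for all values at once, and in particular for the value actually used.

The next tool is a form of the martingale argument of Bollobás (1988).

**PROPOSITION 2.** *Attach independent random data to each of $s$ objects and to each pair of them. Let a list of candidates be given. Each is a tuple of distinct objects, whose success depends only on the data of its own objects and pairs. Let $\mu>0$ be the expected number of successful candidates.*

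*Suppose that, given the data of any one candidate, the expected number of successful candidates meeting it, itself included, is at most $C\mu/s$. Then there are $s/(8C)$ disjoint successful candidates with probability at least $1-\exp(-s/(128C^2))$.*

Proof: The hypothesis implies $C\mu/s\ge1$. Retain each successful candidate with probability $q=s/(2C\mu)$, and discard those which meet another retained one. In expectation at least $q\mu/2=s/(4C)$ survive.

Now expose the objects in turn, each together with its pairs with earlier objects. One step affects the maximum number of disjoint successful candidates by at most one. Azuma's inequality gives the result. //

## 3. PARTIAL SOLUTIONS FOR MBA

Nodes of central weight lie in more zero duties than nodes of extreme weight. We correct this by thinning.

**PROPOSITION 3.** *There is an efficiently computable function $h$, from the zero-sum vectors of $I^m$ to $[0,1]$, such that:*

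*a) $\sum_xh(x)=Q^{m-1}$;*

*b) $\sum_{x:x_j=a}h(x)=(1+O(1/Q))\,Q^{m-2}/2$ for every $j$ and every $a\in I$;*

*c) $h(x)\ge2^{-m}\theta$ whenever $\theta Q\le|x_j|\le(1-\theta)Q$ for all $j$.*

Proof: Write $x=y-Q\xi$, with $y\in\{0,\dots,Q-1\}^m$ and $\xi\in\{0,1\}^m$. Then $x$ has sum zero exactly when $\sum y_j=cQ$ and $\sum\xi_j=c$ for an integer $c$. There are $Q^{m-1}$ possible vectors $y$.

For each of them put $u_j=y_{j+1}/Q$, with cyclic indices. The vector $u$ lies in the polytope $\{u\in[0,1]^m:\sum u_j=c\}$, whose vertices are the possible vectors $\xi$. Put $t=\min_j\min\{u_j,1-u_j\}$. Then $u$ is $t$ times the barycentre plus $1-t$ times another point of the polytope. Hence $u$ is a convex combination of all the vertices, with coefficients at least $2^{-m}t$. Let $h(y-Q\xi)$ be the coefficient of $\xi$. This gives a) and c).

Under the law $h/Q^{m-1}$, the variables $y_j$ and $y_{j+1}$ are independent and uniform, since $m\ge3$. Thus $\Pr(\xi_j=1\mid y_j)=(Q-1)/(2Q)$, which gives b). //

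Set $h=0$ elsewhere. *Mark* each zero duty independently, with probability $h$ of its weight vector. Let $N$ be the expected number of marked duties, and put
$$D=\frac{(np)^{m-1}Q^{m-2}}{2W^{m-1}}=\Theta(n^{m-1}/W).$$
Then $N\sim nD$ and $D=\Omega(n^\delta)$.

**PROPOSITION 4.** *W.o.p. the following hold.*

*a) For any $i$ levels and any interval of $\lambda$ integers, at most $(\log n)^{O(1)}(1+\lambda n^i/W)$ tuples from these levels have their weight in the interval.*

*b) For any sets of at least $\sqrt n$ nodes in consecutive levels, a fixed positive fraction of the tuples in their product are paths.*

*c) All but $o(n)$ nodes have weight in $I$. Each such node lies in $(1+o(1))D$ marked duties, and each pair of nodes lies in $o(D)$.*

Proof: a) Let $\rho_{i-1}$ be the bound for $i-1$ levels, with $\rho_0=1$. Given those levels, the count is a sum of $n$ independent terms in $[0,\rho_{i-1}]$, of total mean at most $\lambda n^i/W$. Chernoff's inequality permits $\rho_i=6\lambda n^i/W+\rho_{i-1}\log^2n$. Only polynomially many intervals matter.

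b) By Chernoff's inequality and a union bound, any two sets of at least $n^{1/3}$ nodes in consecutive levels have arc density at least $p/2$. Work backwards through the given sets, deleting the nodes joined to less than a fraction $p/2$ of what remains of the next set. Each set loses fewer than $n^{1/3}$ nodes. Paths can now be counted forwards.

c) The first assertion follows from Hoeffding's inequality, and the assertion about pairs follows from a).

Fix a node $v$ and its weight in $I$. Choose an end level not containing $v$, and expose the other levels. Consider the paths through $v$ which span those levels, and let $H$ be the sum of $h$ over their zero-sum completions. By Proposition 3, $\mathbb EH\sim DW/(np)=\Theta(n^{m-2})$. Each node other than $v$, with its arcs, affects $H$ by at most $n^{m-3}$. Thus $H\sim\mathbb EH$ w.o.p., by Azuma's inequality.

The nodes of the remaining level contribute independently to the degree of $v$. Their total mean is $npH/W\sim D$. By a), each contributes at most $n^{o(1)}(1+n^{m-2}/W)\le Dn^{-\delta/2}$. Chernoff's inequality finishes the proof. //

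We use the following theorem of Spencer (1995) and of Rödl and Thoma (1996). Suppose that an $m$-uniform hypergraph has all degrees $(1+o(1))D$, where $D\to\infty$, and all pair degrees $o(D)$. Repeatedly choose a uniformly random edge disjoint from those already chosen. Then, with probability $1-o(1)$, all but a fraction $o(1)$ of the vertices are covered.

Applied to the marked duties, this procedure gives a set $M$ of $n-o(n)$ disjoint zero duties. We shall enlarge $M$ by exchanges, whose shapes are described by graphs of constant size. We speak of the *vertices* and *edges* of these graphs, to distinguish them from nodes and arcs.

**PROPOSITION 5.** *For all positive integers $r,g$ there is a connected, simple, bridgeless bipartite graph $F$, called a frame, with the following properties. Its sides are called old and new, and its edges are properly coloured by the $m$ levels. All vertices have degree $m$, except for $mr$ new vertices of degree $m-1$, called inlets. Each colour is missing at $r$ inlets. One further new vertex is called the exit. Moreover:*

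*a) Prescribe integers of absolute value at most $1.2Q$, with total zero, at the inlets and the exit, and prescribe zero elsewhere. Then the edges have integer labels, of absolute value at most $\lceil0.6Q\rceil$, with these vertex sums.*

*b) A partition of the vertices into $c$ parts has at least $m(c-r)/2$ crossing edges. If $c\le g$, it has at least $(m-1)(c-1)$.*

Proof: For some $h_0>0$ there are arbitrarily large $m$-regular bipartite graphs with edge expansion at least $h_0$ and girth above any prescribed constant. One may take bipartite double covers of random regular graphs; see Wormald (1999) for the girth and Hoory, Linial and Wigderson (2006) for the spectral gap.

Choose $K$ with $h_0K-mr\ge\max\{2(mr+1),mg\}$. Take a sufficiently large such graph, of girth greater than $K+2$, and colour its edges by König's theorem. Select $r$ old vertices and an exit at mutual distances at least $K+2$, and delete the $r$ old vertices. Their neighbours are the inlets. Call the inlets and the exit *terminals*. They are at mutual distances at least $K$.

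A set of at most $K$ vertices induces a forest, with at most one terminal in each tree. A tree with $a$ vertices has at least $(m-2)a+1$ boundary edges, and at least $(m-2)a+2$ if it has no inlet. A cut with more than $K$ vertices on both sides has at least $h_0K-mr$ edges.

Consequently every cut has at least two edges, and at least twice as many edges as there are terminals on its smaller side. Regard the labels as a flow from old to new vertices. The integral max-flow min-cut theorem gives a).

The same estimates show that every cut has at least $m$ edges, except for a cut isolating an inlet, which has $m-1$. For $c\le2$ this gives the first bound in b) directly. For $c\ge3$ it follows by summing over the parts.

Suppose $c\le g$. The largest part has more than $K$ vertices. If its complement also does, there are at least $mg$ crossing edges. Otherwise the complement is a forest. A tree of this forest which meets $a$ parts supplies at least $(m-2)a+1$ boundary edges and $a-1$ internal crossing edges. The total is at least $(m-1)(c-1)$. //

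We shall often use *elimination along a tree*. Choose a rooted spanning tree of a connected bipartite graph. Prescribe the labels outside the tree, and the sums at all vertices other than the root. Working from the leaves, we find that the tree labels are uniquely determined. They are linear in the data, with coefficients $0,\pm1$. A tree edge which is not a bridge depends on at least one label outside the tree.

Fix a frame $F$ with $r=2$ and $g\ge6/\gamma$. Let $\nu$ be its cycle rank, and take an integer $\ell\ge(\nu+1)/\gamma$. We use two *patterns*.

-- The *short pattern*, used only when $m=3$, is $F$ itself.

-- The *long pattern* replaces each edge of $F$, of colour $j$, by a path of $2\ell+1$ edges coloured $j,j',j,\dots,j$, for some $j'\ne j$. Old and new vertices alternate along the path.

A colour missing at a new vertex is a *slot*. Slots at inlets are *main*, and the others are *auxiliary*. A colour missing at an old vertex is an *outlet*. Each level has two main slots, and equally many auxiliary slots and outlets.

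Let $0<\eta\le1/(200m)$ be a small constant. Call a node *small* if $|x_v|\le\eta Q$.

**DEFINITION.** A *switch of tolerance* $\lambda$ assigns disjoint zero duties to the old vertices of a pattern, and distinct further nodes, of the proper levels, to its slots. Each edge carries the node of its colour from its old end to its new end. Every new vertex thus receives a row. We require that:

i) all these rows are duties;

ii) except at the exit, their weights lie in $(-\lambda,0]$;

iii) the nodes left at the outlets are small.

To perform the switch, remove the old duties from $M$ and insert the new ones, except the one at the exit. This increases $|M|$ by one.

A *request* consists of a pattern, an integer $1\le\lambda\le\eta Q$, and pairwise disjoint sets $S_\alpha$, one in the level of each slot $\alpha$. Let $Y$ be a new vertex other than the exit. A *filling* of $Y$ chooses a node from the set of each of its slots, so that chosen nodes in consecutive levels are joined by arcs. Let $E_Y$ be the set of integers $t$ for which some filling has weight in $(-\lambda-t,-t]$, and put $\pi_Y=|E_Y|/W$. The request is *admissible* if:

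**(R1)** There are integers $a_\alpha$, zero for auxiliary slots, such that $|a_\alpha|\le1.2Q$, $|\sum a_\alpha|\le1.2Q$, and $|x_v-a_\alpha|\le\eta Q$ for all $v\in S_\alpha$.

**(R2)** Every such $Y$ satisfies $\pi_Y\ge n^{\gamma-(\deg Y-1)}$ in the long pattern, or $\pi_Y\ge n^{\gamma-1}$ in the short pattern.

The next proposition holds for all requests simultaneously. We may therefore apply it however the uncovered nodes depend on earlier choices.

**PROPOSITION 6.** *For suitable positive constants $\eta,\beta,\varepsilon,c_0$, w.o.p. the set $R$ of the first $s=\lfloor\beta n\rfloor$ greedily chosen duties has these properties.*

*a) At least $c_0n$ of its duties consist of small nodes.*

*b) Every admissible request with $\sum|S_\alpha|\le\varepsilon n$ has at least $c_0n$ switches, whose slots are filled from the sets $S_\alpha$ and whose sets of old duties are pairwise disjoint subsets of $R$.*

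Proof: We first treat a fixed sequence $R$ of $s$ disjoint rows, conditioned on all being marked. Their weight vectors are independent with law $h/Q^{m-1}$. All other weights, and all arcs not inside these rows, keep their original law. The implied constants in this proof do not depend on $\beta$ or $\varepsilon$.

Fix a request. Condition on the weights and mutual arcs of $\bigcup S_\alpha$, and suppose that the request is admissible. If $\varepsilon\le\beta/4$, at least $s/2$ rows of $R$ avoid $\bigcup S_\alpha$. These are the objects for Proposition 2. The data of an object include its arcs to $\bigcup S_\alpha$.

For each $t\in E_Y$ fix a filling which witnesses it. A candidate assigns distinct objects to the old vertices. It succeeds if the weight $t_Y$ carried to each new vertex $Y$ other than the exit lies in $E_Y$, and the corresponding fillings give a switch. Let $f$ be the number of old vertices, and $f'$ the number of new vertices other than the exit.

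*Expected number of successes.* Fix values $t_Y\in E_Y$. The $mf$ weights on edges and outlets must satisfy $f+f'$ equations. Eliminate along a tree rooted at the exit. This leaves $(m-1)f-f'$ free variables, including all the outlets.

Apply Proposition 5a) with the value $-a_\alpha$ at each inlet and $\sum a_\alpha$ at the exit. Extend the labels along subdivided edges with alternating signs, and put zero on the outlets. This reference labelling satisfies the equations, apart from errors of at most $m\eta Q$ in the $t_Y$.

Let each free variable range within $\eta Q$ of its reference value. For small enough $\eta$, all variables then have absolute value at most $0.7Q$, and the outlets are small. Since the pattern has no bridge, every variable depends on some free variable with coefficient $\pm1$. Hence, for a small constant $\theta>0$, at least half of these solutions have all absolute values at least $\theta Q$.

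By Proposition 3c), each remaining solution has probability $\Omega(Q^{-(m-1)f})$. The boundedly many arcs still required are present with constant probability. Summing over the $t_Y$ gives
$$\mu=\Omega\Big(s^f\prod_Y\pi_Y\Big). \tag{3.1}$$

*Overlaps.* Condition on the data of one candidate. Consider the candidates in which exactly a given nonempty set $J$ of old vertices receives objects of the first. There are $O(s^{f-|J|})$ of them. Their other objects have independent weight vectors, with point probabilities at most $Q^{1-m}$.

Delete $J$ from the pattern. Call a component *closed* if it has neither the exit nor an outlet.

In a component which is not closed, eliminate along a tree rooted at the exit, or at an old vertex with an outlet. In the latter case the equation at the root determines that outlet. Thus each equation determines one variable, and the conditions $t_Y\in E_Y$ in this component have probability $O(\prod\pi_Y)$.

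In a closed component $K$, choose a new vertex $Y_K$, discard its equation, and root the tree there. The same bound holds with the factor $\pi_{Y_K}$ omitted.

By (3.1), the expected number of successful candidates of this type is
$$O\Big(\mu\,s^{-|J|}\prod_{K\ \mathrm{closed}}\pi_{Y_K}^{-1}\Big).$$
This is $O(\mu/s)$ if there is no closed component. If there are $q\ge1$ of them, it suffices to prove
$$n^{|J|}\prod_{K\ \mathrm{closed}}\pi_{Y_K}\ge n^{1+\gamma}. \tag{3.2}$$
For large $n$, the factor $n^\gamma$ compensates for all powers of $\beta$.

In the long pattern, every old subdivision vertex has an outlet. A closed component is therefore a single new vertex, or an old vertex of $F$ with its $m$ neighbours. If $d_K$ edges join $K$ to $J$, then (R2) gives $\pi_{Y_K}\ge n^{\gamma-(d_K-1)}$ in both cases.

Consider the subgraph induced by $J$ and the closed components. Its number of vertices minus its number of edges is $|J|-\sum(d_K-1)$. If it is a forest, this number is at least 1, and (3.2) follows. Otherwise it contains an entire subdivided edge, so $q\ge\ell$. The number is then at least $1-\nu$, while $\gamma q\ge\nu+1$. Again (3.2) follows.

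In the short pattern, put $j=|J|$. Partition $F$ into the singletons of $J$ and the components of $F-J$. There are $j+q+1$ parts and $3j$ crossing edges.

-- If $j+q+1\le g$, Proposition 5b) gives $q\le j/2$, and hence $q\le j-1$.

-- Otherwise it gives $q\le j+1$. Then $j+1>g/2\ge3/\gamma$.

In both cases $j-(1-\gamma)q\ge1+\gamma$, which proves (3.2).

*All requests.* Proposition 2 now gives $\Omega(s)$ switches with disjoint sets of old duties, except with probability $e^{-\Omega(s)}$. There are at most $n^{O(1)}\exp(O(\varepsilon\log(1/\varepsilon))n)$ requests. We choose $\varepsilon$ small enough in terms of $\beta$ for a union bound.

By Proposition 3c), each row of $R$ consists of small nodes with constant probability. Chernoff's inequality therefore deals with a). Altogether a) or b) fails with conditional probability at most $e^{-c_1s}$, where $c_1>0$ is independent of $\beta$.

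*The greedy sequence.* We finish with a planting comparison, in the manner of Achlioptas and Coja-Oghlan (2008). On the event of Proposition 4c), each of the first $s$ greedy steps has at least $(1-2m\beta)N$ choices. There are at most $n^{ms}$ sequences of disjoint rows, and each is entirely marked with probability $(N/n^m)^s$. Thus the probability that Proposition 4c) holds and the greedy sequence violates a) or b) is at most
$$n^{ms}\,(N/n^m)^s\,e^{-c_1s}\,\big((1-2m\beta)N\big)^{-s}=\Big(\frac{e^{-c_1}}{1-2m\beta}\Big)^s .$$
This is exponentially small when $\beta$ is small enough. //

## 4. AN ALGORITHM FOR MBA

The algorithm has three phases. The first constructs the greedy partial solution. The second reduces the number of uncovered nodes by switches. The third covers the remainder.

Call a set of nodes *neutral* if it has weight zero and equally many nodes in all levels. Say that it *splits* if it can be partitioned into zero duties. For $m\ge4$, let $B$ consist of the first $b=\lceil n^{1-\gamma}\rceil$ nodes of each level. The following proposition is proved in Section 5.

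**PROPOSITION 7.** *Let $m\ge4$. For some constant $c_2>0$, w.o.p. the following hold.*

*a) The weight of $B$ is $o(bW)$. Each node outside $B$ has $c_2b$ disjoint completions to a zero duty by nodes of $B$.*

*b) In polynomial time one can find a neutral set $Z$ of $o(n)$ nodes outside $B$ such that $Z\cup L$ splits for every neutral $L\subseteq B$. Given $L$, the splitting can be found in polynomial time.*

For $m=3$ put $B=Z=\emptyset$. A node is *free* if it lies neither in $B\cup Z$ nor in a duty of $M$. Once the first phase is over, all levels have the same number $k$ of free nodes. Define
$$k_0=n^{2\gamma},\quad\lambda(k)=\lceil Wn^{2\gamma-1}/k\rceil\qquad(m=3),$$
$$k_0=c_2b/m^2,\quad\lambda(k)=1\qquad(m\ge4).$$

```
Procedure BALANCE
begin  {First Phase}
  centre the weights and mark the zero duties;
  construct M greedily;  R := its first s duties;
  if m >= 4 then
    construct Z and remove from M the duties meeting B or Z;
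  if k < 2 then remove two duties from M;

  {Second Phase}
  while k > k0 do
    begin
      a := floor(k/4);  tolerance := lambda(k);
      main stock := the free nodes;
      remove from M a duties of R consisting of small nodes;
      auxiliary stock := their nodes;
      while the main stock has more than a nodes per level do
        perform a long switch with old duties in R and in M,
          filling each slot from the stock of its kind,
          and returning the exit nodes to the main stock
          and the outlet nodes to the auxiliary stock
    end;

  {Third Phase}
  if m = 3 then
    begin
      while k > 1 do
        perform a short switch of tolerance ceil(W n^(gamma-1)),
          with old duties in R and in M and free nodes in the slots;
      add the last free row to M
    end
  else
    begin
      complete each free node to a zero duty by unused nodes of B;
      split Z together with the rest of B
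    end
end.
```

Every switch has constant size and is found by exhaustive search. If a required object does not exist, the procedure reports failure. Its running time is therefore polynomial.

**Proof of Theorem 1:** Assume (2.1), the conclusions of Propositions 4 and 6, and, for $m\ge4$, those of Proposition 7. Assume also that the greedy procedure leaves $o(n)$ nodes uncovered. Together these events have probability $1-o(1)$.

*Use of the duties of $R$.* Each pass of the second phase replaces $k$ by $2\lfloor k/4\rfloor$ and uses $O(k)$ duties of $R$. Initially $k=o(n)$, so the whole procedure removes only $o(n)$ duties of $R$ from $M$. By Proposition 6, duties of small nodes remain available, and every admissible request on free nodes has an available switch.

*Weight of the free nodes.* If $m\ge4$, all duties of $M$ have weight zero. The free nodes therefore have weight $-x(B)=o(bW)$.

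If $m=3$, the total weight of all nodes is $-\sigma$. A switch of tolerance $\lambda$ lowers the weight of $M$ by $O(\lambda-1)$. Over all switches the decrease is
$$O(Wn^{2\gamma-1}\log n)+O(n^{2\gamma}\cdot Wn^{\gamma-1})<Wn^{4\gamma-1}.$$
Being an integer, it is at most $\sigma$. Thus throughout the switches,
$$-\sigma\le x(\text{free nodes})\le0,\qquad\text{where }\sigma=o(W). \tag{4.1}$$

*Second phase.* Consider a pass which starts with $k$ free nodes per level. Let $k'\ge\lfloor k/4\rfloor$ be the current size of the main stock in each level. The free nodes have weight $o(kW)$, and the auxiliary stock has weight at most $mk'\eta Q$ in absolute value. Hence the main stock has weight at most $0.01k'Q$ in absolute value.

Divide $[-1.01Q,1.01Q]$ into at most $3/\eta$ intervals of length at most $\eta Q$. Call a main node *popular* if its interval contains at least $\eta k'/(3000m)$ main nodes of its level. In each level, at most a fraction $1/(1000m)$ of the main nodes are unpopular.

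Choose two distinct popular nodes at random in each level. Their expected total weight has absolute value less than $0.03Q$. Any choice can be transformed into any other by single replacements, each changing the total by at most $2.02Q$. Some choice therefore has total weight within $1.01Q$ of the expectation, and so at most $1.2Q$ in absolute value.

Use these weights as the $a_\alpha$ of the main slots, and take disjoint sets $S_\alpha$ of size $\Omega(k)$ from their intervals. Divide the auxiliary stock evenly among the auxiliary slots. This request satisfies (R1), and its tolerance is at most $\eta Q$.

We check (R2). At a vertex with no slots, $\pi_Y\ge1/W\ge n^{\gamma-(m-1)}$. A vertex with $i\ge1$ slots has degree $d=m-i\ge2$. It has $\Omega(k^i)$ fillings. This is immediate for $i=1$. For $i>1$ we have $m\ge4$ and $k=\Omega(n^{1-\gamma})$, so Proposition 4b) applies.

Each filling contributes $\lambda$ integers to $E_Y$, and Proposition 4a) bounds the multiplicity of each integer. Hence
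$$\pi_Y\ge n^{-o(1)}\min\{\lambda k^i/W,\ (k/n)^i\}.$$
For $m=3$ this is at least $n^{2\gamma-1-o(1)}$. For $m\ge4$ it is at least $n^{\delta-\gamma(m-2)-(d-1)-o(1)}$. Both bounds imply (R2), so the second phase succeeds.

*Third phase, $m=3$.* Let $k\ge2$. By (4.1) and the same replacement argument, we can choose two free nodes per level with total weight at most $1.2Q$ in absolute value. Take them as singleton sets $S_\alpha$. Then $|E_Y|=\lambda\ge Wn^{\gamma-1}$ at every relevant vertex, so the request is admissible.

The last free row is the exit row of the last switch, and is therefore a duty. By (4.1) its weight is nonpositive, as is that of every other duty. Consequently $z\le\lceil(T+\sigma)/n\rceil$.

This bound equals $\lceil T/n\rceil$ unless $T$ lies in one of $\sigma$ residue classes modulo $n$. Conditioning on all original weights but one, we see that this has probability at most $\sigma/n+\sigma/W$. This is $o(1)$, since $W\le n^{2-\delta}$ and $4\gamma<\delta$.

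*Third phase, $m\ge4$.* The completions use at most $m(m-1)k_0<c_2b$ nodes of $B$. They can therefore be chosen one after another. The rest $L$ of $B$ is neutral, since the whole node set, $Z$ and all chosen duties are neutral. Thus $Z\cup L$ splits.

All duties now have weight zero. Their loads are the sums of their offsets, namely $\lfloor T/n\rfloor$ or $\lceil T/n\rceil$.

In both cases $z=\lceil T/n\rceil$, which is a lower bound for $z^*$. //

## 5. THE ABSORBING ALGORITHM

In this section $m\ge4$, so that $W\le n^{m/2-\delta}\le n^{m-2-\delta}$. An *absorber* for a set $P$ is a set $A$, disjoint from $P$, such that both $A$ and $A\cup P$ split.

**PROPOSITION 8.** *For each fixed $r$, w.o.p. every neutral set with $r$ nodes per level has $\Omega(n)$ disjoint absorbers of bounded size.*

Proof: Take a frame with parameters $r$ and $g\ge mr/\delta$. Let it have $e$ edges and $f$ vertices. Fix $P$, condition on its weights, and place its nodes at the inlets according to the missing colours.

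A candidate assigns to the edges distinct nodes outside $P$, each in the level given by the colour of its edge. It succeeds if the row at every vertex is a zero duty. The old vertices then split the assigned set $A$, and the new vertices split $A\cup P$.

Proposition 5a) gives one solution of the weight equations with all labels at most $\lceil0.6Q\rceil$ in absolute value. Vary the $e-f+1$ labels outside a spanning tree within a small constant multiple of $Q$. The equation at the root holds automatically, because $P$ has weight zero. We obtain $\Omega(W^{e-f+1})$ solutions in $I^e$. Therefore
$$\mu=\Omega(n^eW^{1-f}).$$

Condition on the data of one candidate. There are $O(n^{e-|J|})$ candidates which use its nodes on exactly a given nonempty edge set $J$. Suppose that deleting $J$ leaves $c$ components. By elimination along a spanning forest, each such candidate succeeds with probability at most $W^{c-f}$. Their contribution is thus
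$$O(\mu\,n^{-|J|}W^{c-1}).$$

We claim that $n^{-|J|}W^{c-1}\le1/n$. This is clear for $c=1$. For $2\le c\le g$ it follows from $|J|\ge(m-1)(c-1)$ and $W\le n^{m-2}$. For $c>g$ the exponent of $n$ is at most
$$-m(c-r)/2+(m/2-\delta)(c-1)\le mr/2-\delta g\le-1.$$
Apply Proposition 2, and take a union bound over the polynomially many sets $P$. //

We cannot reserve a separate absorber for every neutral subset of $B$. Instead we reserve absorbers for the gates of a small network which adds weights in binary.

**Proof of Proposition 7:** a) Each $x_v$ has mean $o(W)$, so Hoeffding's inequality gives $x(B)=o(bW)$ w.o.p.

Fix a node outside $B$ and its weight. The expected number of its completions in $B$ is $\Omega(b^{m-1}/W)$. Given the data of one candidate, the expected number of completions meeting it is $O(1+b^{m-2}/W)$. Since $b^{m-2}\ge W$, Proposition 2 gives $\Omega(b)$ disjoint completions w.o.p.

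b) The same calculation, with all $m$ levels available, shows that w.o.p. every integer $t$ with $|t|\le Q$ is the weight of $\Omega(n)$ disjoint rows.

Give a node $v$ of level $j$ the *content* $(\mathbf e_j,x_v)$ in the group
$$\big(\mathbb Z^m/\mathbb Z(1,\dots,1)\big)\times\mathbb Z .$$
The content of a set is the sum over its nodes. A set is neutral exactly when its content is zero.

Consider a content $(u,t)$ with $u\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_m\}$ and $t=O(W)$. It can be realized by a set of $O(1)$ nodes avoiding any given $o(n)$ nodes. Indeed, take zero, one or $m-1$ nodes to obtain $u$, and add boundedly many rows of prescribed weights to obtain $t$. We call such a set a *token*.

Choose $q$ with $mW\le2^q<2mW$, and integers $Q_1,\dots,Q_m\ge W$ with sum $2^q$. Define the *coins*
$$\varphi_j=(\mathbf e_j,-Q_j)\quad(1\le j\le m),\qquad\psi_i=(0,2^i)\quad(0\le i\le q).$$
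They satisfy
$$\psi_i+\psi_i=\psi_{i+1},\qquad\varphi_1+\dots+\varphi_m+\psi_q=0.$$
For a node $v$ of level $j$ we have $0\le x_v+Q_j<2^q$. Its content is therefore $\varphi_j$ plus a sum of distinct coins $\psi_i$.

Build a directed network of gates and wires, in which each wire has a fixed content.

1. For each $v\in B$, take a chain of $O(\log n)$ gates. The first has $v$ as its input. Each gate sends out one coin of the expansion of $v$ and passes on the remainder. The last sends out $\varphi_j$.

2. For each $i<q$, take $mb$ carry gates. Each has two inputs $\psi_i$ and one output $\psi_{i+1}$.

3. Take $b$ final gates. Each has inputs $\varphi_1,\dots,\varphi_m,\psi_q$ and no output.

4. For each kind of coin, join the wires which produce it to those which consume it by a rearrangeable network, all of whose wires have that content.

For step 4 we use the network of Beneš (1964). On $O(b)$ inputs and outputs it has $O(b\log b)$ gates of bounded degree. It connects the inputs to the outputs in any prescribed order by wire-disjoint paths, computable in polynomial time. Superfluous inputs and outputs are omitted. The whole network has bounded degree and size $O(b\log^2n)$.

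Let $L\subseteq B$ be neutral, with $a$ nodes per level. Activate the chains of its nodes. They produce $a$ coins of each kind $\varphi_j$, and coins $\psi_i$ of total weight $a2^q$.

For $i=0,\dots,q-1$ in turn, the number of coins $\psi_i$, including carries, is even and at most $2mb$. Route them in pairs to carry gates. Exactly $a$ coins $\psi_q$ result. Route these, with the coins $\varphi_j$, to $a$ final gates. At every gate, the active inputs and the active outputs now have equal total content.

We now realize the network by nodes, independently of $L$. Give each wire of content $\chi$ a *head token* of content $\chi$ and a *tail token* of content $-\chi$. Define the following *pieces*:

-- for each wire, the union of its two tokens;

-- for each gate, every nonempty neutral union of some head tokens of its incoming wires, some tail tokens of its outgoing wires, and possibly its input node in $B$.

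There are $O(b\log^2n)$ pieces, each neutral and of bounded size. Choose the tokens, and then one absorber for each piece, all disjoint and outside $B$. This can be done greedily by exhaustive search, since only $O(b\log^2n)=o(n)$ nodes are ever used. Let $Z$ be the union of all tokens and absorbers. It is neutral.

Given $L$, activate the network as above. The two tokens of an inactive wire form a piece. Give the two tokens of an active wire to the gates at its ends, and give each node of $L$ to the first gate of its chain. Each gate receives a piece or nothing. Thus $L$, together with all the tokens, is partitioned into pieces.

Split each of these pieces together with its absorber, and split every other absorber by itself. This splits $Z\cup L$. //

Remark - The exponent $m/2$ is the limit for small absorbers. Suppose $W\ge n^{m/2+\delta}$, and fix a set $P$ which does not split, with $r$ nodes per level and given weights and mutual arcs. The two partitions associated with an absorber form a bipartite multigraph, whose edges are the nodes of the absorber. Discard the components containing no node of $P$. There remain $t\ge1$ old rows, $t+r$ new rows and at most $r$ components. By elimination, each such configuration has probability at most $W^{-2t}$. There are at most $n^{mt}((t+r)!)^m$ of them. Summing over $t\le n^{\delta/m}$ shows that, with probability $1-o(1)$, $P$ has no absorber with so few nodes per level.

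This limits the method, and is not a hardness theorem. For $m\ge4$, the best exponent attainable in polynomial time in the Corollary remains undetermined between $m/2$ and $m-1$. The polynomial running time has a large degree, depending on $m$ and $\delta$, and no practical efficiency is claimed. The model also differs from the five-day tests of Carraresi and Gallo in that no balanced solution is planted.
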